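# On the distance between the empirical process and its concave majorant in monotone regression with short, long or negative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the cumulative sum process in a regression model with decreasing trend $f$, and let $\widehat F_n$ be its least concave majorant. For independent errors, Durot and Tocquet proved a central limit theorem for the $\mathbb L_q$-distance between $\widehat F_n$ and $F_n$. We extend it to errors obtained by applying a fractional-type filter with Hurst index $H\in(0,1)$ to a weakly dependent, possibly nonlinear, sequence. If $f'$ is continuous and negative, enough moments exist and $q>1/(4-2H)$, the limit is Gaussian and non-degenerate for every $H$. In particular, there is no transition at $H=3/4$. If $H>1/3$, $f'$ is Hölder of order greater than $1/2$, and the filter and the moments satisfy stronger conditions, the theorem holds for every $q>0$ with an explicit centering. That centering can fail for each $H\le1/3$.

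*MSC:* 62E20; 62G20; 60G22

*Keywords:* Isotonic regression; Least concave majorant; Long-range dependence; Fractional Brownian motion with parabolic drift; Central limit theorem

## 1. Introduction

Consider the observations
$$y_i=f(i/n)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\ge0}a_ju_{i-j},\qquad i=1,\dots,n, \tag{1.1}$$
where $f$ has a continuous negative derivative on $[0,1]$ and $(u_i)$ is stationary, centered and weakly dependent. The filter $(a_j)$ behaves like fractional integration of order $H-1/2$, for some $H\in(0,1)$. The cases $H<1/2$, $H=1/2$ and $H>1/2$ are those of negative, short and long memory. The precise assumptions are in Section 4; they cover independent, ARMA and FARIMA errors. Let
$$F_n(t)=\frac1n\sum_{i\le nt}y_i,\qquad t\in[0,1],$$
and let $\widehat F_n$ be the least concave majorant of $F_n$. We study the fluctuations of
$$J_n=N^{2q}\int_0^1|\widehat F_n(t)-F_n(t)|^q\,dt,\qquad N=n^{(1-H)/(2-H)}. \tag{1.2}$$

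Theorem 5.1 states that for every $q>0$, $\sqrt N(J_n-\mu_q)$ converges to a centered Gaussian law, where $\mu_q$ and the limiting variance are explicit and the variance is positive. It requires $H>1/3$, a Hölder condition of order greater than $1/2$ on $f'$, a second-order condition on the filter, and a strong approximation of the partial sums of $(u_i)$ at rate $n^{1/p}$ with $p>2(2-H)/\min(H,3H-1)$. Theorem 5.2 gives the same limit law for every $H\in(0,1)$, with $\mu_q$ replaced by a deterministic sequence tending to $\mu_q$. There $q>1/(4-2H)$, which allows all $q\ge1/2$, and $u_i$ is a causal function of independent variables with rapidly decaying dependence and a moment of order $p>(2-H)/\min(H,1/2)$. Proposition 5.3 shows that the restriction $H>1/3$ cannot be removed from Theorem 5.1.

For i.i.d. errors, the central limit theorem is due to Durot and Tocquet [8, Theorem 5.2]. They assume a moment of order $p>6$, a bounded second derivative and $q>1/2+3/(2(p-3))$. Their result is contained in the case $H=1/2$ of Theorem 5.1. Kulikov and Lopuhaä [10] treated monotone densities. Lopuhaä and Musta [11, Theorem 4] unified these and other models, for twice continuously differentiable curves and $1\le q<\min(p,2p-7)$. They assume an approximation of order $p>6$ by a time-changed Brownian motion or bridge, which in (1.1) confines them to $H=1/2$. Under dependence, pointwise limit theory for isotonic regression was developed by Anevski and Hössjer [1], Zhao and Woodroofe [18], Dedecker, Merlevède and Peligrad [7], and Bagchi, Banerjee and Stoev [4]. To our knowledge, no limit law for $J_n$ was known when $H\ne1/2$.

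The constants in our theorems depend on the gap between fractional Brownian motion with parabolic drift and its concave majorant. The proofs in [8, 10, 11] rest on the independence of Brownian increments, which is lost here. Moreover, nonlinear functionals of long-memory noise often have non-Gaussian limits: for sums of squares this happens when $H>3/4$ (Taqqu [16]). The gap, however, is unchanged by the addition of an affine function. Innovations at distance $R$ therefore act on it only through the curvature they create, which is of order $R^{H-2}$. The same cancellation underlies the use of second differences in quadratic variations by Istas and Lang [9]. We combine it with a deterministic localization of the majorant. Two Cameron–Martin arguments then deal with small $q$ and with the positivity of the variance.

Section 2 contains the properties of concave majorants that we need. The canonical process is studied in Section 3, and the local behaviour of $F_n$ in Section 4. The main results are stated and proved in Section 5.

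## 2. Some properties of least concave majorants

Throughout, $H\in(0,1)$ is fixed, $d=H-1/2$ and $h=\min(H,1/2)$. The norm of $\mathbb L_r(\mathbb P)$ is $\|\cdot\|_r$, and $C$ denotes constants that do not depend on $n$. We write $V_n\prec v_n$ if $V_n=O_{\mathbb P}(n^\nu v_n)$ for every $\nu>0$. All processes are right-continuous with left limits.

For a function $x$ on an interval $I$, let $D_Ix$ be its least concave majorant on $I$ minus $x$. The majorant at $t$ is the supremum of the values at $t$ of the chords of $x$ with endpoints $s_1\le t\le s_2$ in $I$. Hence $D_Ix(t)$ increases with $I$ and is unchanged when an affine function is added to $x$. For a bounded interval $J$, put
$$[x]_J=\inf_{l\ \mathrm{affine}}\ \sup_J|x-l|.$$
This is a seminorm, bounded by the oscillation $\operatorname{osc}_Jx$, and the description by chords gives
$$|D_Jx(t)-D_Jy(t)|\le2[x-y]_J. \tag{2.1}$$
We shall also use the inequality
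$$|a^q-b^q|\le(q\vee1)\,|a-b|^\theta(a\vee b)^{q-\theta}\qquad(a,b\ge0,\ a\ne b,\ q>0,\ 0<\theta\le1), \tag{2.2}$$
which follows from $1-s^q\le(q\vee1)(1-s)$ on $[0,1]$.

Fix $0<c_0\le c_1$. A *drift* is a $C^2$ function $g$ with $-2c_1\le g''\le-2c_0$. For a function $z$ on $I$, let
$$M_z(t)=1+\sup_{s\in I}\frac{|z(s)-z(t)|}{(1+|s-t|)^{3/2}},\qquad I(t,\rho)=I\cap[t-\rho,t+\rho].$$
The first lemma is a deterministic form of the localization used in [15] and [8].

**Lemma 2.1.** *There is $C_0=C_0(c_0,c_1)$ such that, for every drift $g$ and every $t\in I$,*
$$D_I(g+z)(t)\le C_0M_z(t)^4,\qquad D_I(g+z)(t)=D_{I(t,\rho)}(g+z)(t)\quad\text{if }\rho\ge C_0M_z(t)^2.$$

*Proof.* We may assume $t=0$ and $z(0)=g(0)=g'(0)=0$. Let $x=g+z$ and $b=\max(1,32c_0^{-2})M_z(0)^2$. Then $|z(s)|\le c_0(s^2\vee b^2)/2$. Thus $x\le c_0b^2/2$ on $I$, which proves the first claim. Moreover,
$$-2c_1s^2\le x(s)\le-c_0s^2/2\qquad\text{for }|s|\ge b.$$
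Let $l$ be a chord with endpoints $s_1\le0$ and $s_2>(1+4c_1/c_0)b$. Then
$$l(b)=\Big(1-\frac b{s_2}\Big)l(0)+\frac b{s_2}x(s_2)\le\frac{c_0b^2}2-\frac{c_0bs_2}2\le-2c_1b^2\le x(b).$$
So replacing $s_2$ by $b$ does not lower the chord at $0$. The left endpoint is treated in the same way. $\square$

A family of processes $Z$, each indexed by its own interval $I$, is called *tame* if for every $r$, $\|\operatorname{osc}_JZ\|_r$ is bounded uniformly over the family and over intervals $J\subset I$ of length $|J|\le1$. Put $\omega(z)=\sup_{|J|\le1}\operatorname{osc}_Jz$. A tame sequence on $[0,N]$ satisfies $\|\omega(Z_n)\|_r\le C_rN^{1/r}$, and hence $\omega(Z_n)\prec1$.

**Lemma 2.2.** *(a) For a tame family, all moments of $M_Z(t)$ and $D_I(g+Z)(t)$ are bounded, uniformly in $t$ and in the drift $g$. For all $r,s\ge1$,*
$$\|D_I(g+Z)(t)-D_{I(t,\rho)}(g+Z)(t)\|_r\le C_{r,s}\,\rho^{-s}.$$

*(b) Let $I=[0,N]$, let $g_n$ be drifts, and assume $\omega(Z_n)+\omega(Z_n')\prec1$. For every $\nu>0$, with probability tending to one, for all $t\in I$, the gaps $D_I(g_n+Z_n)(t)$ and $D_I(g_n+Z_n')(t)$ are at most $N^\nu$ and differ by at most $2[Z_n-Z_n']_{I(t,N^\nu)}$.*

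*Proof.* The oscillation of $Z$ on $I(t,2^k)$ has $\mathbb L_r$-norm at most $C2^k$. So $\|M_Z(t)\|_r\le C\sum_{k\ge0}2^{-k/2}$. Part (a) follows from Lemma 2.1 and the Cauchy–Schwarz and Markov inequalities. Part (b) follows from Lemma 2.1 and (2.1), since $M_z(t)\le1+\omega(z)$. $\square$

We now quantify the influence of distant innovations. Suppose that each $Z$ in the family is a function of a sequence $(\eta_k)_{k\in\mathbb Z}$ of independent random elements. Given integers $j$ and $R\ge1$, a star indicates that the $\eta_k$ with $|k-j|>R$ have been replaced by independent copies. Consider the condition
$$\big\|[Z-Z^*]_{I(j,\rho)}\big\|_r\le C\rho^2R^{H-2}\qquad\text{for }j\in I,\ R\le|I|,\ 1\le\rho\le R/4. \tag{2.3}$$
Write $Y=D_I(g+Z)$, where $g$ is a drift. The family of pairs $(g,Z)$ is called *$q$-regular* if the processes $Z$ are tame and one of the following holds, uniformly over the family:

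1. $q>1/(4-2H)$, and (2.3) holds for $r=2$;
2. (2.3) holds for every $r$, and $\mathbb E\,Y(t)^{-1}\le C$ whenever $[t-1,t+1]\subset I$.

**Lemma 2.3.** *For a $q$-regular family there is $\gamma>0$ such that*
$$\|Y(t)^q-Y^*(t)^q\|_2\le CR^{-1/2-\gamma}$$
*whenever $|t-j|\le1$, $[t-1,t+1]\subset I$ and $1\le R\le|I|$.*

*Proof.* By Lemma 2.2(a) we may assume that $R$ is large. Localize both gaps to $I(t,R^\nu)$, with $\nu>0$ small. Lemma 2.2(a), (2.1) and (2.3) give
$$\|Y(t)-Y^*(t)\|_r\le CR^{H-2+2\nu}$$
for each $r$ for which (2.3) holds.

If $q>1/(4-2H)$, take $\theta=q\wedge\frac12$. By (2.2) and Hölder's inequality, the norm to be estimated is at most $C\|Y(t)-Y^*(t)\|_2^\theta$. Otherwise $q<1/2$ and we are in the second case. Taking $\theta=1/2$, we get
$$\|Y(t)^q-Y^*(t)^q\|_2^2\le\mathbb E\big[|Y(t)-Y^*(t)|\,Y(t)^{2q-1}\big]\le\|Y(t)-Y^*(t)\|_{1/(2q)}\big(\mathbb E\,Y(t)^{-1}\big)^{1-2q}.$$
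In both cases $\theta(2-H)>1/2$, and it suffices to take $\nu$ small. $\square$

For a function $\Phi_j$ of $(\eta_k)$, let $\Phi_j^R=\mathbb E(\Phi_j\mid\eta_k,\ |k-j|\le R)$. By Jensen's inequality, $\|\Phi_j-\Phi_j^R\|_2\le\|\Phi_j-\Phi_j^*\|_2$. So Lemma 2.3 yields near-epoch dependence of size $-1/2$, a classical condition (McLeish [13]). We need the following consequences.

**Lemma 2.4.** *Assume $\|\Phi_j\|_2\le C_1$ and $\|\Phi_j-\Phi_j^R\|_2\le C_1R^{-1/2-\gamma}$ for $1\le j,R\le L$, where $\gamma>0$. Then for $1\le R\le L$, with $C=C(C_1,\gamma)$,*
$$\Big\|\sum_{j=1}^L(\Phi_j-\Phi_j^R)\Big\|_2\le CL^{1/2}R^{-\gamma},\qquad\sum_{|i-j|>2R}|\operatorname{cov}(\Phi_i,\Phi_j)|\le CLR^{-\gamma}.$$

*Proof.* We may assume that the $\Phi_j$ are centered. Put $e_j^R=\Phi_j-\Phi_j^R$. We claim that for any set $\mathcal S$ of $m$ indices and any numbers $|s_j|\le1$,
$$\Big\|\sum_{\mathcal S}s_je_j^R\Big\|_2\le Cm^{1/2}R^{-\gamma}. \tag{2.4}$$
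For $R\ge m/2$ this is the triangle inequality. For $R<m/2$, the variables $e_j^R-e_j^{2R}$ are centered and $4R$-dependent, so their weighted sum has norm at most $C(mR)^{1/2}R^{-1/2-\gamma}$. Doubling $R$ until it reaches $m/2$ proves (2.4), and hence the first assertion.

The $\Phi_j^1$ are $2$-dependent. So (2.4) also shows that $\sum_{\mathcal S}s_j\Phi_j$ and $\sum_{\mathcal S}s_j\Phi_j^R$ have norms at most $Cm^{1/2}$. For the pairs with $2R<|i-j|\le4R$, independence of $\Phi_i^R$ and $\Phi_j^R$ gives
$$\operatorname{cov}(\Phi_i,\Phi_j)=\operatorname{cov}(e_i^R,\Phi_j)+\operatorname{cov}(\Phi_i^R,e_j^R).$$
Fix $i$ and let $s_j$ be the sign of the first term. The sum over $j$ of the absolute values of that term is then at most $CR^{-1/2-\gamma}R^{1/2}$. The second term is treated likewise, with $j$ fixed. These pairs therefore contribute at most $CLR^{-\gamma}$. Summing over $R,2R,4R,\dots$ completes the proof. $\square$

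## 3. The canonical process

Let $W$ be a two-sided standard Brownian motion and write $x_+^d=x^d\mathbb 1_{x>0}$. Following [12], define fractional Brownian motion by
$$B(t)=c_H\int\big\{(t-s)_+^d-(-s)_+^d\big\}\,dW(s), \tag{3.1}$$
where $c_H>0$ is chosen so that $\mathbb EB(t)^2=|t|^{2H}$. In particular $c_{1/2}=1$. The process $B$ is tame. Put
$$X(t)=B(t)-t^2,\qquad\zeta=D_{\mathbb R}X.$$
Since $X(s+t)-X(s)+2st=B(s+t)-B(s)-t^2$, the process $\zeta$ is stationary. By Lemma 2.2 it has moments of all orders. By self-similarity, for $\sigma,\kappa>0$, the gap process of $\sigma B(t)-\kappa t^2$ has the law of
$$v\,\zeta(\cdot/\tau),\qquad\text{where }\tau=(\sigma/\kappa)^{1/(2-H)},\quad v=\kappa\tau^2. \tag{3.2}$$

We recall the Cameron–Martin formula, in the form given by the spectral representation of $B$. For continuous compactly supported functions with Fourier transforms $\mathcal F\phi$, let
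$$\langle\phi_1,\phi_2\rangle_H=c_H'\int\mathcal F\phi_1(\lambda)\,\overline{\mathcal F\phi_2(\lambda)}\,|\lambda|^{2H+1}d\lambda,$$
with a suitable constant $c'_H>0$. To the functions $\phi$ with $\|\phi\|_H<\infty$ correspond jointly Gaussian centered variables $G_\phi$, with covariance $\langle\cdot,\cdot\rangle_H$ and $\mathbb E[G_\phi B(t)]=\phi(t)-\phi(0)$. Under the density
$$\mathcal E_\phi=\exp\big(G_\phi-\|\phi\|_H^2/2\big),$$
the process $B$ has the law of $B+\phi-\phi(0)$.

The next lemma is what allows small values of $q$. The exponent $1/H$ comes from Molchan's two-sided persistence estimate [14]. The use of a grid, stationarity and a change of measure follows [2, 3].

**Lemma 3.1.** *Fix $\sigma>0$. Let $g$ be a drift on $I\supset[t-1,t+1]$ and let $Y=D_I(g+\sigma B)(t)$. For every $\beta<1/H$,*
$$\mathbb P(Y\le y)\le Cy^\beta,\qquad0<y\le1,$$
*where $C$ does not depend on $g$, $I$ or $t$. In particular, $\mathbb E\,Y^{-1}\le C$.*

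*Proof.* We may assume $\sigma=1$, $t=0$ and $g(0)=g'(0)=0$. If $Y\le y$, a supporting line of the majorant at $0$ gives $g(s)+B(s)\le y+as$ on $[-1,1]$, for some $a$. Taking $s=\pm1$ bounds $|a|$, and we obtain
$$B(s)\le y+V|s|\quad\text{for }|s|\le1,\qquad V=1+2c_1+|B(1)|+|B(-1)|.$$
Let $\rho=y^\nu$ with $\nu>0$ small, and let $k=\lfloor\rho y^{-1/H}\rfloor\ge1$. The probability that $V>\rho^{H-1}$ decays faster than any power of $y$. Restricting to $|s|\le\rho$ and using self-similarity, we see that it suffices to bound
$$\pi_k=\mathbb P\big(B(s)\le k^{-H}+|s|\text{ for all }|s|\le1\big).$$

Let $E_k$ be the set of paths $x$ with $x(i/k)\le0$ for all integers $|i|\le k$. The events
$$\{B(i/k)\le B(j/k)\text{ whenever }|i-j|\le k\},\qquad j=0,\dots,k,$$
are almost surely disjoint, and each has probability $\mathbb P(B\in E_k)$. So this probability is at most $1/(k+1)$.

Let $\Lambda(s)=(1-|s|)_+$ and $\phi(s)=\Lambda(s)+k^{-H}\Lambda(ks)$. Since $\mathcal F\Lambda(\lambda)=O(\lambda^{-2})$ and $H<1$, we have $\|\Lambda\|_H<\infty$. By scaling, $\|\phi\|_H\le2\|\Lambda\|_H$. For $1\le|i|\le k$ we have $\phi(i/k)-\phi(0)=-|i|/k-k^{-H}$. Therefore
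$$\pi_k\le\mathbb P(B+\phi-\phi(0)\in E_k)\le\|\mathcal E_\phi\|_{1/\nu}\,(k+1)^{-(1-\nu)}\le Cy^{(1/H-\nu)(1-\nu)}.$$
Take $\nu$ small. The last assertion follows by choosing $\beta>1$. $\square$

**Lemma 3.2.** *For fixed $\sigma>0$, the pairs $(g,\sigma B)$, where $g$ is a drift on an interval, form a $q$-regular family for every $q>0$.*

*Proof.* By Lemma 3.1, only (2.3) remains to be checked. Let $\eta_k$ consist of the increments of $W$ on $[k,k+1]$. On $J=[j-\rho,j+\rho]$, the process $B-B^*$ differs by a constant from
$$e(t)=c_H\int_{-\infty}^{j-R}\big\{(t-s)^d-(j-s)^d\big\}\,d(W-W^*)(s).$$
This process is smooth on $J$. The variable $e''(t)$ is centered Gaussian, with variance at most $C\int_{3R/4}^\infty x^{2d-4}dx\le CR^{2H-4}$. Since $[e]_J\le|J|\int_J|e''|$, (2.3) holds for every $r$. $\square$

Define
$$m_q=\mathbb E\,\zeta(0)^q,\qquad\mathcal C(t)=\operatorname{cov}(\zeta(0)^q,\zeta(t)^q),\qquad k_q=\int_0^\infty\mathcal C(t)\,dt. \tag{3.3}$$

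**Proposition 3.3.** *For all $H\in(0,1)$ and $q>0$, the function $\mathcal C$ is integrable and $k_q>0$.*

*Proof.* Fix $s\in[-1,1]$. Put $\Phi_j=\zeta(j)^q$ for even $j$ and $\Phi_j=\zeta(j+s)^q$ for odd $j$. By Lemmas 3.2 and 2.3, Lemma 2.4 applies. Take $R=1$ in its covariance bound, divide by $L$ and let $L\to\infty$. This gives $\sum_{k\text{ odd}}|\mathcal C(k+s)|\le C$. Integrating over $s$ proves that $\mathcal C$ is integrable.

Let $\phi_0$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $K>0$, put $\phi=-K\phi_0$ and
$$\psi(t)=\mathbb E\big[D_{\mathbb R}(X+\phi)(t)^q\big]-m_q.$$
For each $K$, this function is bounded, and $\psi\ge-m_q$.

If $|t|>1$ and $\rho=|t|-1$, then $\phi\le0$ everywhere and $\phi=0$ on $[t-\rho,t+\rho]$. Hence
$$D_{[t-\rho,t+\rho]}X(t)\le D_{\mathbb R}(X+\phi)(t)\le\zeta(t).$$
By Lemmas 2.1 and 2.2,
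$$|\psi(t)|\le\mathbb E\big[\zeta(t)^q\,\mathbb 1\{C_0M_B(t)^2>|t|-1\}\big]\le Ct^{-2},$$
with $C$ independent of $K$. If $|t|\le1/2$, the chord with endpoints $\pm1$ shows that $D_{\mathbb R}(X+\phi)(t)\ge K-2\sup_{[-1,1]}|X|$. Thus $\int\psi\to\infty$ as $K\to\infty$. Fix $K$ such that $\int\psi>0$.

Write $\mathcal E_s=\mathcal E_{\phi(\cdot-s)}$. The Cameron–Martin formula and stationarity give
$$\operatorname{cov}(\mathcal E_s,\zeta(t)^q)=\psi(t-s),\qquad\operatorname{cov}(\mathcal E_t,\mathcal E_{t+s})=\exp\langle\phi,\phi(\cdot-s)\rangle_H-1.$$
The function $|\mathcal F\phi(\lambda)|^2|\lambda|^{2H+1}$ has an absolutely continuous derivative and an integrable second derivative. So the last covariance is bounded and $O(s^{-2})$. Apply the Cauchy–Schwarz inequality to the covariance of $\int_0^T\mathcal E_s\,ds$ and $\int_0^T\zeta(t)^qdt$, divide by $T$, and let $T\to\infty$. We obtain
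$$0<\Big(\int\psi\Big)^2\le2k_q\int\operatorname{cov}(\mathcal E_0,\mathcal E_s)\,ds.$$
Both factors on the right are finite and non-negative, so $k_q>0$. $\square$

## 4. Local behaviour of the empirical process

Put $A_j=a_0+\dots+a_j$, and $a_j=A_j=0$ for $j<0$. Our assumptions on the model (1.1) are taken from the following list.

**(F)** $f$ is continuously differentiable and $f'<0$ on $[0,1]$.

**(A)** As $j\to\infty$, $A_j\sim c_Hj^d$, $a_j=O(j^{d-1})$ and $a_{j+1}-a_j=O(j^{d-2})$.

**(A′)** $\sum_{j\ge1}(A_j-c_Hj^d)^2<\infty$.

**(K$_p$)** The sequence $(u_i)$ is strictly stationary and centered, with bounded spectral density. For some $\sigma>0$, it can be defined jointly with a standard Brownian motion $W$ so that
$$\max_{k\le n}|u_1+\dots+u_k-\sigma W(k)|=O_{\mathbb P}(n^{1/p}).$$

**(U$_p$)** $u_i=\Psi(\xi_i,\xi_{i-1},\dots)$ for an i.i.d. sequence $(\xi_i)$, with $\mathbb Eu_0=0$, $\|u_0\|_p<\infty$ and $\sigma^2=\sum_{i\in\mathbb Z}\operatorname{cov}(u_0,u_i)>0$. If $u_0^{(k)}$ is obtained by replacing the $\xi_i$ with $i\le-k$ by independent copies, then $\delta_k=\|u_0-u_0^{(k)}\|_p$ decays faster than every power of $k$.

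The constant $c_H$ in (A) is only a normalization, since any positive factor can be moved into $u$. The fractional filter $\sum a_jz^j=c_H\Gamma(d+1)(1-z)^{-d}$ has $A_j=c_H\Gamma(j+d+1)/\Gamma(j+1)$, and satisfies (A) and (A′). For $H=1/2$ it gives $\varepsilon_i=u_i$.

Given a moment of order $p$ and $\sigma>0$, condition (U$_p$) holds for centered i.i.d. sequences, causal ARMA sequences, and iterated random functions that contract in $\mathbb L_p$. For $p>2$, (U$_p$) implies (K$_p$). Indeed, $|\operatorname{cov}(u_0,u_k)|\le\|u_0\|_2\delta_k$ is summable, and Berkes, Liu and Wu [6, Corollary 2.1] show that under (U$_p$), on a suitable probability space, $u_1+\dots+u_n-\sigma W(n)=o(n^{1/p})$ almost surely.

In the rest of the paper (F) and (A) are in force. Let
$$\ell=n^{1/(2-H)},\qquad\text{so that}\qquad N=n/\ell=\ell^{1-H},\quad N^2/n=\ell^{-H}.$$
Let $I=[0,N]$, $F(t)=\int_0^tf$ and $g_n(t)=N^2F(t/N)$. Since $g_n''(t)=f'(t/N)$, the $g_n$ are drifts for fixed $c_0,c_1$. For a sequence $w$ and $t\in I$, put
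$$Sw(t)=\ell^{-H}\sum_{1\le i\le\ell t}\sum_ja_{i-j}w_j=\ell^{-H}\sum_j\big(A_{\lfloor\ell t\rfloor-j}-A_{-j}\big)w_j.$$
Write $Sw=S^+w+S^-w$, where $S^+$ contains the terms with $j>-n$ and $S^-$ those with $j\le-n$. The series converge in $\mathbb L_2$ if
$$\Big\|\sum_jc_jw_j\Big\|_2\le C|c|_2\quad\text{for all finitely supported }c, \tag{4.1}$$
where $|c|_2^2=\sum c_j^2$. A bounded spectral density gives (4.1) for $u$.

Comparing a Riemann sum with its integral, we find $N^2F_n(t/N)=g_n(t)+r_n(t)+Su(t)$, where $r_n$ is deterministic and $\sup|r_n|\le C\ell^{-H}$. Hence
$$J_n=\frac1N\int_0^N\zeta_n(t)^qdt,\qquad\zeta_n=D_I(g_n+r_n+Su). \tag{4.2}$$

We first show that the remote past contributes an almost affine function.

**Lemma 4.1.** *Let $w$ satisfy (4.1). Let $\rho\ge1$, and let $J\subset I$ be an interval with $|J|\le2\rho$. If $1\le R\le N$ and $w_j=0$ for $j>\ell(\inf J-R)$, then*
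$$\|[Sw]_J\|_2\le C\rho^2R^{H-2}.$$
*For any $w$ satisfying (4.1), $\|[S^-w]_J\|_2\le C\rho^2N^{H-2}$ and $\omega(S^-w)=O_{\mathbb P}(N^{H-1})$.*

*Proof.* Let $e_i=\sum_ja_{i-j}w_j$ and $i_0=\lfloor\ell\inf J\rfloor+1$. By (A) and (4.1), for $i\ge i_0$,
$$\|e_i\|_2\le C(R\ell)^{H-1},\qquad\|e_{i+1}-e_i\|_2\le C(R\ell)^{H-2}.$$
On $J$, up to a constant, $\ell^HSw(t)$ equals $e_{i_0}\lfloor\ell t\rfloor+\sum_{i_0\le i\le\ell t}(e_i-e_{i_0})$. The first term is within $|e_{i_0}|$ of an affine function. Therefore
$$\|[Sw]_J\|_2\le C\ell^{-H}\big\{(R\ell)^{H-1}+(\rho\ell)^2(R\ell)^{H-2}\big\}\le C\rho^2R^{H-2},$$
because $R\le N\le\ell$.

For $S^-w$, apply this with $R=N$ to the sequence $w_j\mathbb 1_{j\le-n}$. For that sequence, $\max_{1\le i\le n}|e_i|\le|e_1|+\sum_{1\le i<n}|e_{i+1}-e_i|$ has norm at most $Cn^{H-1}$. Since $\omega(S^-w)\le2\ell^{1-H}\max_{1\le i\le n}|e_i|$, the last claim follows. $\square$

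Next comes a summation by parts, a usual way of carrying a strong approximation through a fractional filter (see, e.g., [17]).

**Lemma 4.2.** *For a real sequence $w$, let $U_k=\sum_{-n<j\le k}w_j$. Then, for $n\ge2$,*
$$\omega(S^+w)\le C\ell^{-h}(\log n)\max_{k\le n}|U_k|.$$

*Proof.* Up to a constant, $\ell^HS^+w(t)=\sum_ja_{\lfloor\ell t\rfloor-j}U_j$. For $0\le m\le\ell+1$,
$$\sum_{i\in\mathbb Z}|a_{i+m}-a_i|\le2\sum_{i\le2\ell+1}|a_i|+C\ell\sum_{i>\ell}i^{d-2}\le C\ell^{d\vee0}\log n.$$
It remains to note that $H-(d\vee0)=h$. $\square$

For $H>1/3$ we can now replace $\zeta_n$ by its Gaussian counterpart.

**Lemma 4.3.** *Assume $H>1/3$, (A′), and (K$_p$) with $p>2(2-H)/\min(H,3H-1)$. For each $n$, the model can be defined jointly with a fractional Brownian motion $B_n$ in such a way that, for some $\gamma>0$, the process $\zeta_n^G=D_I(g_n+\sigma B_n)$ satisfies*
$$\sup_I|\zeta_n-\zeta_n^G|=O_{\mathbb P}(N^{-1/2-\gamma}).$$

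*Proof.* By stationarity we may start the coupling in (K$_p$) at time $-n$, and extend $W$ independently to the left. Put $w_j=\sigma(W(j)-W(j-1))$. Then $u-w$ satisfies (4.1), and Lemma 4.2 gives $\omega(S^+(u-w))\prec n^{1/p}\ell^{-h}$.

Define $B$ by (3.1) and let $B_n(t)=\ell^{-H}B(\ell t)$. For integers $0\le k\le n$,
$$\ell^HSw(k/\ell)-\sigma B(k)=\sigma(V_k-V_0),\qquad V_k=\int b(k-s)\,dW(s),$$
where $b(x)=A_{\lfloor x\rfloor}-c_Hx_+^d$. By (A′) and $|d|<1/2$, the function $b$ is square integrable. So the $V_k$ are identically distributed Gaussian variables. The oscillations of $B$ on the intervals $[k,k+1]$ are also identically distributed, with all moments finite. It follows that $\sup_I|Sw-\sigma B_n|\prec\ell^{-H}$. Thus
$$r_n+Su-\sigma B_n=e_n+S^-(u-w),\qquad\text{with }\omega(e_n)\prec n^{1/p}\ell^{-h}.$$
The condition on $p$ reads $(2-H)/p<h-(1-H)/2$. It means that $n^{1/p}\ell^{-h}=N^{-1/2-\gamma_0}$ with $\gamma_0>0$.

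By Lemma 4.1, both $\sigma B_n$ and $r_n+Su$ have $\omega\prec1$. Let $\rho=N^\nu$. By Lemma 2.2(b), with probability tending to one,
$$\sup_I|\zeta_n-\zeta_n^G|\le C\rho\,\omega(e_n)+2\max_{j\in I\cap\mathbb Z}[S^-(u-w)]_{I(j,\rho+1)}.$$
By Lemma 4.1, the maximum has $\mathbb L_2$-norm at most $CN^{1/2}\rho^2N^{H-2}$. As $H<1$, the result follows by taking $\nu$ small. $\square$

For general $H$ we work with the discrete process itself, after truncation. We say that processes $Z_n$ on $I$ *converge locally* if, whenever $t_n/N\to x\in(0,1)$, the process $Z_n(t_n+\cdot)-Z_n(t_n)$ converges in law to $\sigma B$ for uniform convergence on compact sets.

**Lemma 4.4.** *Assume (U$_p$) with $p>(2-H)/h$. Put $T=n^{1/p}$, $\bar u_j=(-T)\vee(u_j\wedge T)$ and $Z_n=r_n+S^+\bar u$. Then $Z_n=r_n+S^+u$ with probability tending to one. The sequence $(Z_n)$ is tame, satisfies (2.3) for $r=2$, and converges locally.*

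*Proof.* The first claim holds because $n\,\mathbb P(|u_0|>T)\to0$. By the condition on $p$, $T\ell^{-h}$ is a negative power of $n$. Also $|\mathbb E\bar u_0|\le CT^{1-p}=CT/n$. Put $w_j=\bar u_j-\mathbb E\bar u_0$. By Lemma 4.2, the deterministic function $Z_n-S^+w$ has $\omega(Z_n-S^+w)\to0$. So it suffices to prove the three properties for $S^+w$.

*Tameness.* We use an approximation by finitely dependent variables, as in [6]. Let $w_j^{[k]}=\mathbb E(w_j\mid\xi_{j-k+1},\dots,\xi_j)$ and $w_j^{[0]}=0$. For $r\ge2$,
$$\|w_j^{[k+1]}-w_j^{[k]}\|_r\le\|w_j-w_j^{[k]}\|_r\le(2T)^{1-2/r}\delta_k^{2/r}.$$
For fixed $k$, the variables $w_j^{[k+1]}-w_j^{[k]}$ are reverse martingale differences with respect to $\sigma(\xi_i,\ i\ge j-k)$. Burkholder's and Minkowski's inequalities give, for every $K\ge0$,
$$\Big\|\sum_jc_j(w_j-w_j^{[K]})\Big\|_r\le C_r|c|_2\,T^{1-2/r}\sum_{k\ge K}\delta_k^{2/r}. \tag{4.3}$$
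With $r=2$, this shows that $w$ and $w^{[K]}$ satisfy (4.1), uniformly in $n$ and $K$.

Take $K=\lceil n^\nu\rceil$, with $\nu$ so small that $KT\ell^{-h}\le C\ell^{-\gamma}$ for some $\gamma\in(0,H]$. The right side of (4.3) is then at most $C_r|c|_2$. Split $\sum c_jw_j^{[K]}$ into blocks of $K$ consecutive indices. The block sums are centered and bounded by $2KT\max|c_j|$, and their variances add up to at most $C|c|_2^2$. The even blocks are independent, and so are the odd ones. Rosenthal's inequality yields
$$\Big\|\sum_jc_jw_j\Big\|_r\le C_r\big(|c|_2+KT\max_j|c_j|\big).$$
For $c_j=(A_{i+k-j}-A_{i-j})\mathbb 1_{j>-n}$, assumption (A) gives $|c|_2\le Ck^H$ and $\max|c_j|\le Ck^{d\vee0}$. To see this, use $|A_m|\le C(1+m)^d$ for $0\le m\le2k$ and $|A_{m+k}-A_m|\le Ckm^{d-1}$ for $m>k$. So for $0\le i<i+k\le n$ and $k\le3\ell$,
$$\|S^+w((i+k)/\ell)-S^+w(i/\ell)\|_r\le C_r\big\{(k/\ell)^H+\ell^{-\gamma}\big\}\le C_r(k/\ell)^\gamma.$$
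This holds for every $r\ge2$. By Kolmogorov's criterion, the Hölder seminorm of order $\gamma/2$ of the linear interpolant, on any unit interval, has bounded moments of all orders. Hence $S^+w$ is tame, and it is asymptotically equicontinuous in probability on intervals of bounded length.

*Condition (2.3).* Let $\eta_k=(\xi_i:\ k\ell<i\le(k+1)\ell)$, and consider $S^+(w-w^*)$ on $I(j,\rho)$. The terms $w_i-w_i^*$ with $i>(j+\rho)\ell$ do not contribute. By Lemma 4.1 with $R/4$ in place of $R$, those with $i\le(j-R/2)\ell$ contribute at most $C\rho^2R^{H-2}$. There remain at most $2n$ terms, with coefficients bounded by $Cn^{1/2}$. Each satisfies $\|w_i-w_i^*\|_2\le\sup_{k\ge\ell}\delta_k$. Their contribution decays faster than every power of $n$, so it is at most $CN^{-2}\le CR^{H-2}$.

*Local convergence.* By the equicontinuity just proved and the first claim, it suffices to treat the finite-dimensional distributions of the increments of $S^+u$. Let $k_n=\lfloor\ell t_n\rfloor$, and for $\chi\in L^2(\mathbb R)$ put
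$$\mathcal I_n(\chi)=\ell^{1/2}\int\chi(y)\,u_{k_n+\lceil\ell y\rceil}\,dy.$$
By (4.1), $\|\mathcal I_n(\chi)\|_2\le C\|\chi\|_{L^2}$. Since $p>2$, (K$_p$) and stationarity show that $\mathcal I_n(\chi)$ converges in law to $\sigma\int\chi\,dW$ for step functions $\chi$. By density, $\mathcal I_n(\chi_n)$ converges in law to $\sigma\int\chi\,dW$ whenever $\chi_n\to\chi$ in $L^2(\mathbb R)$.

Now $S^+u(t_n+s)-S^+u(t_n)=\mathcal I_n(\chi_{n,s})$, where
$$\chi_{n,s}(y)=\ell^{-d}\big(A_{\lfloor\ell(t_n+s)\rfloor-k_n-\lceil\ell y\rceil}-A_{-\lceil\ell y\rceil}\big)\,\mathbb 1\{k_n+\lceil\ell y\rceil>-n\}.$$
By (A), these functions converge to $c_H\{(s-y)_+^d-(-y)_+^d\}$ for $y\ne0,s$. Outside a fixed compact set they are bounded by $C|y|^{d-1}$. On that set they are bounded in $L^r$ for any $r>2$ with $dr>-1$. They therefore converge in $L^2(\mathbb R)$, and we conclude by (3.1) and the Cramér–Wold device. $\square$

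## 5. Global behaviour of $\widehat F_n-F_n$

### 5.1. Statement of the main results

For $x\in[0,1]$, let
$$\kappa(x)=|f'(x)|/2,\qquad\tau(x)=(\sigma/\kappa(x))^{1/(2-H)},\qquad v(x)=\kappa(x)\tau(x)^2.$$
With $m_q$ and $k_q$ as in (3.3), put
$$\mu_q=m_q\int_0^1v(x)^qdx,\qquad\Gamma_q^2=2k_q\int_0^1v(x)^{2q}\tau(x)\,dx.$$
By Proposition 3.3, $0<\Gamma_q^2<\infty$. Recall that $J_n$ and $N$ are defined in (1.2).

**Theorem 5.1.** *In the model (1.1), let $1/3<H<1$. Assume (F), with $f'$ Hölder continuous of some order $\alpha\in(1/2,1]$. Assume also (A), (A′), and (K$_p$) for some*
$$p>\frac{2(2-H)}{\min(H,3H-1)}.$$
*Then for every $q>0$,*
$$\sqrt N\,(J_n-\mu_q)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2). \tag{5.1}$$

For $H=1/2$ we have $N=n^{1/3}$, and the condition on $p$ is $p>6$. For i.i.d. errors we thus recover [8, Theorem 5.2], with no restriction on $q$, less smoothness, and a variance known to be positive. In that case $\Gamma_q^2$ contains the factor $\sigma^{(8q+2)/3}$, in agreement with [11]. The factor printed in [8], where the proof is written for $\sigma=1$, is $\sigma^{2q}$.

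The second theorem covers the whole range of $H$.

**Theorem 5.2.** *In the model (1.1), let $0<H<1$. Assume (F), (A), and (U$_p$) for some $p>(2-H)/\min(H,1/2)$. Then for every $q>1/(4-2H)$ there is a deterministic sequence $b_n\to\mu_q$ such that*
$$\sqrt N\,(J_n-b_n)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2).$$

One can take for $b_n$ the expectation of $J_n$ when each $u_j$ is replaced by $\bar u_j\mathbb 1_{j>-n}$, with $\bar u_j$ as in Lemma 4.4. For $H>1/2$, a third moment suffices. We do not claim that the moment conditions in the two theorems are optimal. The threshold $H=1/3$, on the other hand, is exact.

**Proposition 5.3.** *Under the assumptions of Theorem 5.2, let $q=1$ and $f>0$ on $[0,1]$. Let $J_n'$ be the statistic obtained with $f+1$ in place of $f$ and the same errors. Then*
$$\sqrt N\,(J_n'-J_n)=\big(\tfrac12+o_{\mathbb P}(1)\big)\,n^{(1-3H)/(4-2H)}.$$
*Consequently, if $H\le1/3$, (5.1) fails for at least one of $f$ and $f+1$.*

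### 5.2. Proofs

Both theorems rest on the following lemma.

**Lemma 5.4.** *Assume that the pairs $(g_n,Z_n)$ on $I=[0,N]$ are $q$-regular and that $Z_n$ converges locally. Let $Y_n=D_I(g_n+Z_n)$ and $\tilde J_n=N^{-1}\int_0^NY_n^q$. Then*
$$\mathbb E\tilde J_n\to\mu_q,\qquad\sqrt N\,(\tilde J_n-\mathbb E\tilde J_n)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2).$$

*Proof.* If $t_n/N\to x\in(0,1)$, then $g_n(t_n+s)-g_n(t_n)-sg_n'(t_n)\to-\kappa(x)s^2$, uniformly on compact sets. By (2.1), gaps computed on a fixed bounded window are continuous functions of the path. By Lemma 2.2(a), the error made in using such a window is uniformly small when the window is large. In view of (3.2), the finite-dimensional distributions of $Y_n(t_n+\cdot)$ therefore converge to those of $v(x)\zeta(\cdot/\tau(x))$. All moments converge too, again by Lemma 2.2(a). Taking $t_n=Nx$ and using dominated convergence, we get $\mathbb E\tilde J_n\to\mu_q$.

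Let $L=\lfloor N\rfloor-2$ and $\Phi_j=\int_j^{j+1}Y_n^q$ for $1\le j\le L$. Then $N\tilde J_n-\sum_j\Phi_j$ is bounded in $\mathbb L_2$. By Lemma 2.3, the $\Phi_j$ satisfy the assumptions of Lemma 2.4, uniformly in $n$. For fixed $k\in\mathbb Z$, $x\in(0,1)$ and $j=\lfloor Nx\rfloor$,
$$\operatorname{cov}(\Phi_j,\Phi_{j+k})\to v(x)^{2q}\int_0^1\!\int_k^{k+1}\mathcal C\Big(\frac{t-s}{\tau(x)}\Big)dt\,ds,$$
and these covariances are uniformly bounded. Sum over $|k|\le2R$, integrate over $x$, and then let $R\to\infty$. The covariance bound in Lemma 2.4 and the integrability of $\mathcal C$ give
$$N^{-1}\operatorname{var}\Big(\sum_j\Phi_j\Big)\to\Gamma_q^2.$$

Fix a large $R$. By Lemma 2.4, the variable $N^{-1/2}\sum_j(\Phi_j^R-\mathbb E\Phi_j)$ is within $CR^{-\gamma}$ of $N^{-1/2}\sum_j(\Phi_j-\mathbb E\Phi_j)$ in $\mathbb L_2$. Its standard deviation is therefore within $CR^{-\gamma}+o(1)$ of $\Gamma_q>0$. The $\Phi_j^R$ are $2R$-dependent, have bounded third moments, and their sum has variance of order $L$. Under these conditions the standardized sum is asymptotically standard normal, by the central limit theorem for finitely dependent arrays ([5], applied along subsequences on which the normalized variance converges). Letting $R\to\infty$ completes the proof. $\square$

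*Proof of Theorem 5.1.* Let $\zeta_n^G$ be as in Lemma 4.3, and put $J_n^G=N^{-1}\int_0^N(\zeta_n^G)^q$. By Lemmas 3.2 and 5.4,
$$\sqrt N\,(J_n^G-\mathbb EJ_n^G)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2).$$
It remains to show that $J_n-J_n^G=o_{\mathbb P}(N^{-1/2})$ and $\mathbb EJ_n^G-\mu_q=o(N^{-1/2})$.

Let $\Delta_n=\sup_I|\zeta_n-\zeta_n^G|$. On the event $\{\Delta_n\le1\}$, inequality (2.2) with $\theta=1$ gives
$$|\zeta_n^q-(\zeta_n^G)^q|\le\begin{cases}q\,\Delta_n(1+\zeta_n^G)^{q-1},&q\ge1,\\ \Delta_n(\zeta_n^G)^{q-1},&q<1.\end{cases}$$
On $[1,N-1]$, the factor multiplying $\Delta_n$ has bounded expectation, by Lemmas 2.2 and 3.1. On the two remaining unit intervals, the left side is at most $(1+\zeta_n^G)^q$. Hence, by Lemma 4.3,
$$|J_n-J_n^G|\le\Delta_nO_{\mathbb P}(1)+O_{\mathbb P}(N^{-1})=o_{\mathbb P}(N^{-1/2}).$$

Now let $\rho=N^\nu$ and $t\in[\rho,N-\rho]$. Let $Y$ be the gap at $t$, computed on $\mathbb R$, of the process $s\mapsto\sigma B_n(s)-\kappa(t/N)(s-t)^2$. By (3.2), $\mathbb EY^q=m_qv(t/N)^q$. The Hölder condition gives
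$$\big[g_n+\kappa(t/N)(\cdot-t)^2\big]_{I(t,\rho)}\le C\rho^{2+\alpha}N^{-\alpha}.$$
By (2.1) and Lemma 2.2(a), $\|\zeta_n^G(t)-Y\|_r\le C_r\rho^3N^{-\alpha}$ for every $r$. Apply (2.2) with $\theta=1$ and then Hölder's inequality. When $q<1$, use the exponents $1/q$ and $1/(1-q)$, together with Lemma 3.1. This gives
$$|\mathbb E\zeta_n^G(t)^q-m_qv(t/N)^q|\le C\rho^3N^{-\alpha}.$$
The left side is bounded for all $t\in I$. Therefore $|\mathbb EJ_n^G-\mu_q|\le C(\rho^3N^{-\alpha}+\rho/N)$. Since $\alpha>1/2$, this is $o(N^{-1/2})$ for small $\nu$. $\square$

*Proof of Theorem 5.2.* Let $Z_n$ be as in Lemma 4.4. Since $q>1/(4-2H)$, the pairs $(g_n,Z_n)$ are $q$-regular, and Lemma 5.4 applies. Put $b_n=\mathbb E\tilde J_n$. It remains to show that $J_n-\tilde J_n=o_{\mathbb P}(N^{-1/2})$.

With probability tending to one, $\zeta_n=D_I(g_n+Z_n+S^-u)$. By tameness and Lemma 4.1, $\omega(Z_n)+\omega(S^-u)\prec1$. Let $\theta=q\wedge1$ and $\nu>0$. By Lemma 2.2(b) and (2.2), with probability tending to one,
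$$|J_n-\tilde J_n|\le CN^{\nu q}\,\frac1N\int_0^N[S^-u]_{I(t,N^\nu)}^\theta\,dt.$$
By Lemma 4.1, the right side has expectation at most $CN^{\nu(q+2)-\theta(2-H)}$. Since $\theta(2-H)>1/2$, this is $o(N^{-1/2})$ for small $\nu$. $\square$

*Proof of Proposition 5.3.* Let $\bar F_n$ be the linear interpolant of $F_n$ at the points $i/n$, and let $G_n$ be its least concave majorant. The function $G_n-\bar F_n$ does not change when a constant is added to $f$. A direct computation gives $\int_0^1(\bar F_n-F_n)=F_n(1)/(2n)$.

The function $t\mapsto\max\{G_n(s):s\in[t-1/n,t]\cap[0,1]\}$ is concave and lies above $F_n$. So $\widehat F_n$ lies between $G_n$ and this function. It follows that
$$0\le\int_0^1(\widehat F_n-G_n)\le\frac1n\int_0^1\max(-G_n',0)=\frac1n\big(\max F_n-F_n(1)\big).$$
By Lemmas 4.1 and 4.4, $\omega(Su)\prec1$, so $\sup|F_n-F|\prec N^{-1}$. As $F$ is increasing, the right side is $o_{\mathbb P}(1/n)$. Thus
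$$\int_0^1(\widehat F_n-F_n)=\int_0^1(G_n-\bar F_n)+\frac{F(1)+o_{\mathbb P}(1)}{2n}.$$
Subtract this identity from the one for $f+1$, and multiply by $N^{5/2}$. Since $N^{5/2}/n=n^{(1-3H)/(4-2H)}$, the first assertion follows. The second follows because $f$ and $f+1$ have the same $\mu_1$ and $\Gamma_1$. $\square$
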